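\documentclass[preprint,11pt]{elsarticle}

\usepackage{amssymb,amsthm,amsmath}
\usepackage{framed}
\usepackage{fullpage}
\usepackage{tikz}

\newcommand{\maxcov}{{\sf maxcov}}
\newcommand{\cov}{{\sf cov}}
\newcommand{\mec}{{\sf mec}}
\newcommand{\ex}{{\sf ex}}
\newcommand{\OPT}{\mathtt{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}{Problem}

\begin{document}

\begin{frontmatter}

\title{Pruning gapless reads to logarithmic coverage while preserving\\ all-heterozygous minimum error correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The standard exact algorithm for haplotype phasing takes time exponential in the read coverage, so the reads are pruned first. Known pruning rules control the coverage, but give no guarantee on the minimum error correction (MEC) score, which is what the algorithm optimizes. We give such a guarantee for gapless reads from a diploid genome, when all sites are heterozygous and the retained reads may carry weights. Every such read set of maximum coverage $\Delta$ has a weighted subset of maximum coverage $O(\eps^{-7}\log(2/\eps)\log(2\Delta))$ that preserves the MEC score of \emph{every} phasing up to a factor $1\pm\eps$. The bound does not depend on the number of reads, their lengths, their errors, or the length of the genome. The subset is found in polynomial time with probability at least $2/3$. The logarithmic dependence on $\Delta$ is optimal, even if one only asks that the optimal phasings of the subset be constant-factor approximations. If sites may be homozygous, or reads may have a gap, there are inputs from which no read can be removed.
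\end{abstract}

\begin{keyword}
Read pruning \sep haplotype assembly \sep minimum error correction \sep coresets \sep discrepancy of intervals
\end{keyword}

\end{frontmatter}

\section{Introduction}

Minimum error correction (MEC) is a classical formulation of haplotype phasing~\cite{lippert}. The input is a set of reads aligned to a genome, and the task is to find two haplotypes that explain the reads with as few corrections as possible. The problem is NP-hard even for gapless reads~\cite{cilibrasi}, for which a quasi-polynomial time approximation scheme is known~\cite{garg}. It can be solved exactly in time exponential only in the maximum number $k$ of reads over a position~\cite{whatshap}. To make this usable, the input is pruned until $k$ is small. Patterson \emph{et al.}~\cite{whatshap} discard reads at random, and Fischer and Marschall~\cite{fischer} use a heuristic that favors informative reads. M\"akinen, Staneva, Tomescu and Valenzuela~\cite{msv} formulated pruning as an interval scheduling problem: keep the maximum coverage at most $k$ and maximize the minimum coverage. They solved this problem by max-flows.

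The reason for keeping the coverage high is the hope that the pruned reads lead to nearly the same answer as all the reads. Coverage alone does not ensure this, as Fig.~\ref{fig:example} shows. In this paper we ask how far a read set can be pruned if the MEC score itself must be preserved. For gapless reads and heterozygous sites, and with weights allowed on the retained reads, we show that the answer for every fixed accuracy is $\Theta(\log\Delta)$ in the worst case, where $\Delta$ is the maximum coverage of the input. At this coverage the exact algorithm runs in polynomial time. We are not aware of an earlier pruning rule with a worst-case guarantee on the MEC score.

\begin{figure}[t]
\centering
\begin{tikzpicture}[xscale=1.6,yscale=0.4]
\foreach \y in {1,2} {
  \draw[ultra thick] (0,\y) -- (1.92,\y);
  \draw[ultra thick] (2,\y) -- (3.92,\y);
}
\draw[ultra thick,dashed] (1,3) -- (2.92,3);
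\foreach \x in {0,1,2,3} {\node at (\x+0.46,0) {\footnotesize $\x$};}
\end{tikzpicture}
\caption{Five reads on four sites, with all alleles equal to $+1$. For $k=2$, the only way to maximize the minimum coverage is to drop the dashed read. The phasing $(+1,+1,-1,-1)$ is then optimal for the remaining reads. On the full input it needs a correction, whereas $(+1,+1,+1,+1)$ needs none.\label{fig:example}}
\end{figure}

A weighted subset that preserves the cost of all solutions is known as a coreset, or a sparsifier. The existing results bound its total size. For example, the theorem of Jambulapati, Lee, Liu and Sidford on sums of norms~\cite{jlls} applies to our score and leaves a number of reads that is near-linear in the number of sites. The coresets for clustering with missing values of Braverman \emph{et al.}~\cite{bjkw} have size exponential in the number of missing entries of a point. Neither gives a small coverage at every site. The main difficulty is that a phasing may differ from the optimum in one short region only. Every region must therefore be approximated well, and a union bound over the regions would make the coverage depend on the length of the genome.

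Sec.~\ref{sec:problem} defines the problem and states the main theorem. In Sec.~\ref{sec:layers} we split the reads into $O(\log\Delta)$ levels and determine how much error each level can afford. In Sec.~\ref{sec:halving} we prove a discrepancy bound for intervals that depends only on their coverage; this replaces the union bound. In Sec.~\ref{sec:sampling} we deal with sequencing errors, and in Sec.~\ref{sec:algorithm} we assemble the algorithm. Sec.~\ref{sec:lower} shows that logarithmic coverage is necessary, and that neither of our assumptions on the input can be dropped.

\section{Haplotype phasing, read pruning and the MEC score\label{sec:problem}}

The \emph{sites} are the integers in $[0,N)$, and all intervals are nonempty intervals of sites. A \emph{gapless read} $r$ consists of an interval $[s_r,f_r)$ and an allele $r_j\in\{-1,+1\}$ for each site $j$ in it. We use $r$ also for the interval, and $|r|$ for its length. Different reads may be identical. For a set $A$ of reads, $\cov_A(j)$ is the number of reads containing $j$, and $\maxcov(A)=\max_j\cov_A(j)$. Logarithms are in base $2$, and all constants hidden in $O(\cdot)$ are absolute.

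We work in the \emph{all-heterozygous} model~\cite{chen,whatshap}, which describes the situation where the genotypes are known and the homozygous sites have been removed. The two haplotypes are then $h$ and $-h$ for some $h\in\{-1,+1\}^N$, called a \emph{phasing}. The number of corrections needed to make $r$ agree with one of the two is
\[
c_r(h)=\frac12\Big(|r|-\Big|\sum_{j\in r}r_jh_j\Big|\Big).
\]
We put $\mec_A(h)=\sum_{r\in A}c_r(h)$. For nonnegative weights $w$ we put $\mec_w(h)=\sum_r w_rc_r(h)$, and we call the reads of positive weight \emph{retained}. If the retained reads have maximum coverage $k$, then $\mec_w$ can be minimized in $2^k$ times polynomial time, by a dynamic program whose state is the assignment to haplotypes of the reads over the current site~\cite{whatshap}.

\begin{framed}
\begin{problem}[Read pruning preserving the MEC score]\ \newline
\label{prob:main}
\noindent{\rm\textbf{INPUT.}} A set $S$ of gapless reads and a number $0<\eps<1$.\\
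\noindent{\rm\textbf{TASK.}} Find weights $w_r\geq0$ such that $|\mec_w(h)-\mec_S(h)|\leq\eps\,\mec_S(h)$ for every phasing $h$, and the retained reads have small maximum coverage.
\end{problem}
\end{framed}

Throughout, $\Delta=\maxcov(S)$ and $\OPT=\min_h\mec_S(h)$.

\begin{theorem}\label{thm:main}
There is a randomized algorithm that, given a set $S$ of gapless reads and $0<\eps<1$, runs in time polynomial in the input size and $1/\eps$, and outputs weights whose retained reads have maximum coverage
\[
O\big(\eps^{-7}\log(2/\eps)\,\log(2\Delta)\big).
\]
With probability at least $2/3$, these weights satisfy the condition of Problem~\ref{prob:main} simultaneously for all phasings of the all-heterozygous model.
\end{theorem}

We have not optimized the dependence on $\eps$, and the constants in our proof are too large for direct practical use.

We need two preliminary observations. The first is the argument about crucial intervals of M\"akinen \emph{et al.}~\cite[Lemma~1]{msv}, in a convenient form.

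\begin{lemma}\label{lem:crucial}
Let $A\subseteq B$ be sets of intervals. If every interval of $A$ contains a site $p$ with $\cov_B(p)\leq t$, then $\maxcov(A)\leq2t$.
\end{lemma}

\begin{proof}
An interval of $A$ that covers $j$ contains the last such site $p\leq j$ or the first such site $p\geq j$.
\end{proof}

In particular, a minimal subset of $A$ with the same union as $A$ has maximum coverage at most $2$.

The second is a change of notation. Given a phasing $g$, multiply all alleles and all phasings at site $j$ by $g_j$. Then negate every read that has more $-1$'s than $+1$'s. No score changes, and $g$ becomes the all-ones phasing. We say that the reads are in \emph{normal form for $g$}. The \emph{errors} of $r$ are the sites in $E_r=\{j\in r: r_j=-1\}$, and their number is $e_r=c_r(g)$. For an interval $I$, let
\[
\mu(I,h)=\frac12\Big(|I|-\Big|\sum_{j\in I}h_j\Big|\Big).
\]
This is the number of occurrences in $I$ of the less frequent sign of $h$, and it is the cost that a read on $I$ without errors would have. If $J_1,\dots,J_q\subseteq I$ are disjoint, then $\sum_a\mu(J_a,h)\leq\mu(I,h)$. The Hamming distance up to sign satisfies the triangle inequality, so
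\begin{equation}\label{eq:triangle}
|c_r(h)-\mu(r,h)|\leq e_r\qquad\text{and}\qquad|c_r(h)-e_r|\leq\mu(r,h).
\end{equation}
We write $e(A)=\sum_{r\in A}e_r$ and $\mu(A,h)=\sum_{r\in A}\mu(r,h)$.

\section{The reduction to levels\label{sec:layers}}

In this section we split the reads into levels so that each level can be compared with the one before it. The plan is analogous to sparsifying a graph by peeling off spanning forests~\cite{ni,fhhp}. What has to be found is the counterpart of a spanning forest for the function $\mu$.

Fix a phasing $h$ and view it as a walk, with $H(p)=\sum_{j<p}h_j$ at \emph{position} $p$. Site $j$ is the step from $H(j)$ to $H(j+1)$, and it \emph{crosses} the half-integer between these two values. If $j<j'$ are consecutive sites crossing the same half-integer, we call the interval $[j,j']$ an \emph{excursion}.

Suppose that $x_\lambda$ sites of an interval $I$ cross $\lambda$. The number $x_\lambda$ is odd exactly when $\lambda$ lies between the initial and the final value of the walk on $I$. Hence
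\begin{equation}\label{eq:floor}
\mu(I,h)=\sum_\lambda\lfloor x_\lambda/2\rfloor .
\end{equation}
The number of excursions contained in $I$ is $\ex(I,h)=\sum_\lambda(x_\lambda-1)_+$, where $y_+=\max(y,0)$. Thus $\mu(I,h)\leq\ex(I,h)\leq2\mu(I,h)$. Let $X_A(h)$ be the number of excursions that are contained in at least one read of $A$. It follows that
\begin{equation}\label{eq:muX}
\mu(T,h)\leq\maxcov(T)\,X_A(h)\qquad\text{for every }T\subseteq A.
\end{equation}

\begin{lemma}\label{lem:layer}
For every set $A$ of reads one can find in polynomial time a subset $L$, with the same union as $A$ and with $\maxcov(L)\leq6$, such that $X_A(h)\leq260\,\mu(L,h)$ for every $h$.
\end{lemma}

\begin{proof}
We use the standard device of two shifted dyadic grids. Let $t_s=\sum_{0\leq2i<s}4^i$. The first grid consists of the intervals $[a2^s,(a+1)2^s)$, for integers $a$ and $s\geq0$. The second consists of the same intervals shifted by $t_s$. Each grid is laminar, since $t_{s+1}\equiv t_s\pmod{2^s}$. For $s\geq1$ we have $1/4\leq t_s/2^s\leq2/3$, so the endpoints of the intervals of length $2^s$ in different grids are at least $2^s/4$ apart.

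The \emph{cells} of a grid are its maximal intervals that are contained in some read of $A$. They partition the union of $A$. For each grid take a minimal subset of $A$ such that every cell is contained in one of its reads. Each chosen read contains a private cell, which lies in no other read chosen for this grid. Consider the chosen reads over a site $j$. At most one has as its private cell the cell of $j$. At most one has its private cell further to the right, because a read containing $j$ and the farther of two such cells also contains the nearer one. The same holds on the left. So the union $L$ of the two chosen subsets has $\maxcov(L)\leq6$. Moreover, for each grid,
\begin{equation}\label{eq:cells}
\sum_{\text{cells }J}\mu(J,h)\leq\mu(L,h).
\end{equation}

Now consider an excursion $[j,j']$ contained in a read $r\in A$. We describe the case $h_j=+1$, which we call \emph{upward}; the other case is symmetric. Among the \emph{inner} positions $j+1,\dots,j'$, let $q$ maximize $H$. The \emph{height} of the excursion is $d=H(q)-H(j)\geq1$. Since $H(j'+1)=H(j)$, the excursion contains all sites of $[q-d,q+d)$.

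Choose $s\geq1$ with $2^s\leq d+1<2^{s+1}$. In one of the grids, $q$ is at distance at least $\ell=\lceil2^s/8\rceil\geq d/16$ from all endpoints of the intervals of length $2^s$. The interval of this length around $q$ extends at most $2^s-1\leq d$ to either side, so it lies in $r$, and therefore in a cell $J$. We assign the excursion to $J$. The sites of $[q-\ell,q+\ell)$ belong both to $J$ and to the excursion. By the choice of $q$, at least half of the signs in $[q-\ell,q)$ are $+1$, and at least half of those in $[q,q+\ell)$ are $-1$. Hence
\begin{equation}\label{eq:height}
d\leq32\,\mu(J,h).
\end{equation}

We count the excursions assigned to a cell $J=[u,v)$. At most $2\mu(J,h)$ of them are contained in $J$. Each of the others has $u$ or $v$ as an inner position. Upward excursions with a common inner position are nested and have distinct heights, and the same is true of downward ones. By~\eqref{eq:height} there are at most $4\cdot32\,\mu(J,h)$ such excursions. In total $J$ receives at most $130\,\mu(J,h)$ excursions, and we apply~\eqref{eq:cells} to both grids.
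\end{proof}

Given $A$, let $L_1$ be the subset from Lemma~\ref{lem:layer}, let $L_2$ be the subset obtained from $A\setminus L_1$, and so on. We call these sets \emph{layers}. Each layer lowers the coverage of every site that is still covered, so at most $\maxcov(A)$ layers are nonempty. The \emph{levels} of $A$ are
\[
A_i=\bigcup_{2^i\leq t<2^{i+1}}L_t,\qquad0\leq i\leq\log\maxcov(A).
\]
They depend only on the intervals of the reads, and $\maxcov(A_i)\leq6\cdot2^i$. For $i\geq1$, every layer $L$ of level $i-1$ was extracted from a set containing $A_i$, so
\begin{equation}\label{eq:dominate}
X_{A_i}(h)\leq260\,\mu(L,h).
\end{equation}
We sum this over the $2^{i-1}$ layers of level $i-1$ and then over $i$. Together with $X_{A_0}(h)\leq260\,\mu(A_0,h)$, this gives
\begin{equation}\label{eq:budget}
\sum_i2^iX_{A_i}(h)\leq780\,\mu(A,h).
\end{equation}
Level $i$ can therefore afford an error proportional to $\eps2^iX_{A_i}(h)$.

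The layers also give us a phasing with which to define the normal form.

\begin{lemma}\label{lem:constant}
A phasing $g$ with $\mec_S(g)=O(\OPT)$ can be found in deterministic polynomial time.
\end{lemma}

\begin{proof}
Compute the layers and levels of $S$, and let $I=\lfloor\log\Delta\rfloor$. For $0\leq t<2^I$, define weights $w^t$ by retaining, in each level $i$, the layer $L_{2^i+(t\bmod2^i)}$ with weight $2^i$. The retained reads have maximum coverage at most $6(I+1)$, so we can find a phasing minimizing $\mec_{w^t}$ in polynomial time. Of these phasings we output the best one for $S$.

For the analysis, put the reads in normal form for an optimal phasing. The average of $w^t_r$ over $t$ is $1$ for every read, so some $w=w^t$ has $\sum_rw_re_r\leq\OPT$. Let $g$ be the phasing computed for it. By~\eqref{eq:triangle} and the optimality of $g$ for $w$,
\[
\sum_rw_r\,\mu(r,g)\leq\mec_w(g)+\sum_rw_re_r\leq2\,\OPT .
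\]
Level $0$ is retained in full. For $i\geq1$, \eqref{eq:muX} and~\eqref{eq:dominate} give $\mu(S_i,g)=O(2^{i-1})\,\mu(L,g)$, where $L$ is the retained layer of level $i-1$. Hence $\mu(S,g)=O(\OPT)$, and $\mec_S(g)\leq\OPT+\mu(S,g)=O(\OPT)$.
\end{proof}

\section{Halving a set of intervals\label{sec:halving}}

We next show how to thin out one level when the reads have no errors. For an interval $U$, let $n_A(U)$ be the number of reads of $A$ that contain all of $U$. We first split $A$ into two halves so that all these counts are split almost evenly. The point is that the error depends only on the coverage.

The proof places pivots so that a read stops being relevant soon after it is met. This is similar in spirit to the pillar argument of Davies and McCarty for circle graphs~\cite{dm}. Lemma~\ref{lem:crucial} then lets us prescribe the sign of the local errors, so that they do not add up.

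\begin{lemma}\label{lem:halving}
Let $\maxcov(A)\leq P$, where $P\geq1$. In polynomial time one can find $\chi:A\to\{-1,+1\}$ such that, for every interval $U$,
\[
\Big|\sum_{r\in A,\;r\supseteq U}\chi(r)\Big|=O\big(\sqrt{P\log(2P)}\big).
\]
\end{lemma}

\begin{proof}
\emph{The tree.} We build a binary tree whose nodes are intervals, with root $[0,N)$. In each node we choose a site as its \emph{pivot}. The children are the nonempty parts to the left and to the right of the pivot. A read is \emph{attached} to the highest node whose pivot it covers. It is contained in that node, and at most $P$ reads are attached to any node.

Each read has a \emph{mark} on its first site and one on its last site. A mark is \emph{pending} at a node if it lies in the node and its read is attached to a proper ancestor. If this ancestor is $a$ generations above, the mark has weight $(3/2)^a$. We choose as pivot a weighted median of the pending marks, or any site if there are none. If the pending weight of a node is $W$, then that of a child is at most $\frac32(W/2+P)$. By induction it never exceeds $6P$. Put $b=\lfloor\log_{3/2}(6P)\rfloor+1$. A node at least $b$ generations below the node of a read $r$ contains no mark of $r$. It is therefore either contained in $r$ or disjoint from $r$.

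Cut the tree into bands of $b$ consecutive depths. A \emph{block} is a maximal subtree inside a band, and we write $\sigma(\beta)$ for the root of a block $\beta$. At most $2^bP\leq72P^3$ reads are attached to the nodes of a block.

\emph{Signs inside a block.} Let $B$ be the reads of a block. There are at most $(|B|+1)^2$ distinct sets $\{r\in B:r\supseteq U\}$, each of size at most $P$. By Hoeffding's inequality and the method of conditional expectations, any subset of $B$ can be signed so that its sum over each of these sets is at most $D$ in absolute value, for an integer $D=O(\sqrt{P\log(2P)})$.

Take a minimal $B'\subseteq B$ with $\cov_{B'}(j)\geq\min(\cov_B(j),D)$ for all $j$. Every read of $B'$ contains a site with $\cov_{B'}(j)\leq D$, so $\maxcov(B')\leq2D$ by Lemma~\ref{lem:crucial}. Give sign $+1$ to $B'$, and sign $B\setminus B'$ as above. Call the result $\chi_\beta$. Its sum over the reads containing any $U$ is at most $3D$ in absolute value. Its sum over the reads containing a single site $j$ is moreover nonnegative: either all of these reads are in $B'$, or at least $D$ of them are.

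\emph{Combining the blocks.} We treat the even bands and the odd bands separately, so fix one parity and consider only blocks of this parity. If $\beta$ is a proper ancestor of $\beta'$, then every read of $\beta$ contains $\sigma(\beta')$ or is disjoint from it.

We sign the blocks from the top down. Let $\theta(\beta)$ be the sum of the signs of the reads that belong to proper ancestors of $\beta$ and contain $\sigma(\beta)$. On $\beta$ we use $\chi_\beta$ if $\theta(\beta)\leq0$, and $-\chi_\beta$ otherwise. If $\beta'$ is a block two bands below $\beta$ and descends from it, then $\theta(\beta')-\theta(\beta)$ is the sum of the signs of the reads of $\beta$ over any one site of $\sigma(\beta')$. This lies in $[0,3D]$ if $\theta(\beta)\leq0$, and in $[-3D,0]$ otherwise. The topmost blocks have $\theta=0$, so $|\theta(\beta)|\leq3D$ for all $\beta$.

Finally, a read containing $U$ belongs to a block $\beta$ with $U\subseteq\sigma(\beta)$, and these blocks form a chain. If there are any, let $\beta$ be the deepest. Its proper ancestors contribute exactly $\theta(\beta)$ to the sum for $U$, and $\beta$ contributes at most $3D$ in absolute value. The two parities together give at most $12D$.
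\end{proof}

As usual in discrepancy theory~\cite{matousek}, halving can be repeated.

\begin{lemma}\label{lem:partition}
Let $\maxcov(A)\leq P$, where $P\geq1$, and let $0<\delta\leq1$. In polynomial time one can partition $A$ into $M$ parts, possibly empty, such that $P/M=O(\delta^{-2}\log(2/\delta))$ and
\[
|M\,n_T(U)-n_A(U)|\leq\delta P
\]
for every part $T$ and every interval $U$. In particular, $\maxcov(T)\leq2P/M$.
\end{lemma}

\begin{proof}
Let $K_0=C\delta^{-2}\log(2/\delta)$ for a large constant $C$, and let $P_i=P/2^i$. In round $i=0,1,\dots$, as long as $P_i>K_0$, split every current part by Lemma~\ref{lem:halving}. Suppose that before round $i$ all parts satisfy $|2^in_T(U)-n_A(U)|\leq\delta_iP$, with $\delta_i\leq1$. They then have maximum coverage at most $2P_i$, and we can take
\[
\delta_{i+1}=\delta_i+O\big(\sqrt{\log(4P_i)/P_i}\big).
\]
Read backwards, the values $P_i$ of the rounds exceed $K_0,2K_0,4K_0,\dots$. The increments thus sum to $O(\sqrt{\log(4K_0)/K_0})$, which is at most $\delta$ for large $C$. At the end $P/M\leq K_0$.
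\end{proof}

The counts $n_A(U)$ are enough to control $\mu$.

\begin{lemma}\label{lem:clean}
Let $0<\eps\leq1$ and let $v_r$, $r\in A$, be real numbers. Suppose that $\sum_{r\ni j}|v_r|\leq3P$ for every site $j$, and $|\sum_{r\supseteq U}v_r|\leq2\eps^2P$ for every interval $U$. Then, for every $h$,
\[
\Big|\sum_{r\in A}v_r\,\mu(r,h)\Big|\leq9\eps P\,X_A(h).
\]
\end{lemma}

\begin{proof}
Let $m=2\lceil1/\eps\rceil$. Put $\alpha_s=(-1)^{s-1}$ for $1\leq s<m$, and $\alpha_m=-1/2$. The sum $\sum_{s=1}^m\alpha_s(x-s)_+$ equals $\lfloor x/2\rfloor$ for integers $0\leq x\leq m$, and it equals $x/2$ for $x>m$. Therefore
\begin{equation}\label{eq:truncate}
\Big|\lfloor x/2\rfloor-\sum_{s=1}^m\alpha_s(x-s)_+\Big|\leq\frac{(x-1)_+}{2m}.
\end{equation}

Let $z_1<z_2<\cdots$ be the sites crossing a half-integer $\lambda$, and call $[z_a,z_{a+s}]$ a \emph{window of order $s$}. A read with $x_\lambda$ of these sites contains $(x_\lambda-s)_+$ such windows. By~\eqref{eq:floor} and~\eqref{eq:truncate},
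\[
\Big|\sum_rv_r\,\mu(r,h)\Big|\leq\sum_{s=1}^m\;\sum_{\text{windows }U\text{ of order }s}\Big|\sum_{r\supseteq U}v_r\Big|+\frac1{2m}\sum_r|v_r|\,\ex(r,h).
\]
A window of order $s$ is determined by the excursion with which it begins. So at most $X_A(h)$ windows of each order lie in a read of $A$, and the first term is at most $2m\eps^2PX_A(h)\leq8\eps PX_A(h)$. The second term is at most $3PX_A(h)/(2m)\leq\eps PX_A(h)$.
\end{proof}

\section{Sampling reads with errors\label{sec:sampling}}

In this section the reads are in normal form and $0<\eps\leq1/4$. A read is \emph{accurate} if $e_r\leq\eps|r|$, and \emph{noisy} otherwise. We use randomness only for quantities that can be charged to the errors. A bound in expectation is enough for those, because every phasing pays a constant fraction of $e(S)$ when the normal form comes from Lemma~\ref{lem:constant}.

We start with the accurate reads. The next lemma is deterministic. It reduces the effect of the errors, over all phasings at once, to one quantity for each site.

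\begin{lemma}\label{lem:errors}
Let $A$ be a set of accurate reads, and let $v_r$ be real numbers with $\sum_{r\ni j}|v_r|\leq3P$ for every site $j$. Put
\[
Y_j=\max_u\Big|\sum_{r:\;j\in E_r,\;u\in r}v_r\Big|,
\]
where $u$ ranges over all sites. Then, for every $h$,
\[
\Big|\sum_{r\in A}v_r\big(c_r(h)-\mu(r,h)-e_r\big)\Big|\leq168\,\eps P\,X_A(h)+2\sum_j(Y_j-\eps P)_+ .
\]
\end{lemma}

\begin{proof}
Call a read \emph{mixed} if $\mu(r,h)\geq|r|/4$. For any other read let $\tau_r$ be the majority sign of $h$ on $r$. Let $\Omega$ be the set of sites $j$ that are covered by a mixed read, or by an unmixed read with $\tau_r\neq h_j$.

The union of the mixed reads is also the union of a subset of them with maximum coverage at most $2$. By~\eqref{eq:muX} it has at most $8X_A(h)$ sites. In the same way, the union of the unmixed reads with $\tau_r=+1$ has at most $2X_A(h)$ sites with $h_j=-1$, and symmetrically for $\tau_r=-1$. Thus $|\Omega|\leq12X_A(h)$.

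Call a read \emph{buried} if it is contained in $\Omega$. Since all reads are accurate,
\begin{equation}\label{eq:buried}
\sum_{r\text{ buried}}|v_r|\,e_r\leq\eps\sum_{r\text{ buried}}|v_r|\,|r|\leq3\eps P|\Omega| .
\end{equation}
By~\eqref{eq:triangle}, the buried reads contribute at most $6\eps P|\Omega|$ to the sum in the statement.

A read $r$ that is not buried is unmixed, and $\tau_r=h_u$ for every site $u\in r\setminus\Omega$. We have $|\sum_{j\in r}h_j|>|r|/2\geq2e_r$, so $\sum_{j\in r}r_jh_j$ has sign $\tau_r$. It follows that
\[
c_r(h)-\mu(r,h)-e_r=-2\,|\{j\in E_r:h_j\neq\tau_r\}| .
\]
The total contribution of these reads is therefore $-2\sum_{j\in\Omega}\sum_{r\in R_j}v_r$, where $R_j$ consists of the reads that are not buried and have $j\in E_r$ and $\tau_r\neq h_j$.

Fix $j\in\Omega$, and let $u<j<u'$ be the nearest sites outside $\Omega$. Here we allow $u=-1$ and $u'=N$, with an arbitrary value of $h$. Every read over $j$ that is not buried contains $u$ or $u'$. There are three cases.
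\begin{itemize}
\item If $h_u=h_{u'}=h_j$, then $R_j$ is empty.
\item If exactly one of $h_u,h_{u'}$ differs from $h_j$, say $h_u$, then $R_j=\{r:j\in E_r,\ u\in r\}$.
\item If both differ from $h_j$, then $R_j$ consists of all reads with $j\in E_r$ except the buried ones.
\end{itemize}
In every case $|\sum_{r\in R_j}v_r|$ is at most $Y_j$ plus the sum of $|v_r|$ over the buried reads with $j\in E_r$. Using~\eqref{eq:buried} again, the whole sum is at most
\[
12\eps P|\Omega|+2\sum_{j\in\Omega}Y_j\leq14\eps P|\Omega|+2\sum_j(Y_j-\eps P)_+ .\qedhere
\]
\end{proof}

We now sample whole parts of the partition of Lemma~\ref{lem:partition}. Every average of parts preserves the counts $n_A(U)$, so the random choice cannot harm the function $\mu$.

\begin{lemma}\label{lem:accurate}
Let $A$ be a set of accurate reads with $\maxcov(A)\leq P$, where $P\geq1$. In polynomial time one can draw weights $w$ on $A$ whose retained reads have maximum coverage $O(\eps^{-7}\log(2/\eps))$, with the following property. There is a random variable $Z\geq0$ with $\E Z\leq9\eps\,e(A)$ such that, for every $h$,
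\[
|\mec_w(h)-\mec_A(h)|\leq181\,\eps P\,X_A(h)+Z .
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:partition} with $\delta=\eps^2$. Call a part $T$ \emph{heavy} if $e(T)>e(A)/(\eps M)$, and \emph{light} otherwise. Fewer than $\eps M$ parts are heavy.

If there are heavy parts, retain one with the largest number of errors. Give it the weight that makes its weighted number of errors equal to the total number of errors in the heavy parts. This weight is at most $\eps M$. By~\eqref{eq:muX}, every part has $\mu(T,h)\leq(2P/M)X_A(h)$. By the second inequality in~\eqref{eq:triangle}, replacing the heavy parts in this way changes the score of $h$ by at most $4\eps PX_A(h)$.

Let $A'$ be the union of the $M'$ light parts, and let $K=\lceil\eps^{-3}\rceil$. Draw light parts $T_1,\dots,T_K$ independently and uniformly. Each draw adds $M'/K$ to the weight of the reads in the part. Altogether we retain at most $K+1$ parts, each of maximum coverage $O(\eps^{-4}\log(2/\eps))$, as claimed.

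Put $v_r=w_r-1$ for $r\in A'$. The total weight of the reads of $A'$ over any site is at most $2P$, so $\sum_{r\ni j}|v_r|\leq3P$. For each interval $U$, both $\sum_{r\in A',\,r\supseteq U}w_r$ and $n_{A'}(U)$ are within $\eps^2P$ of $(M'/M)\,n_A(U)$. Lemmas~\ref{lem:clean} and~\ref{lem:errors} therefore apply to $A'$. They give the inequality in the statement with
\[
Z=\Big|\sum_{r\in A'}v_re_r\Big|+2\sum_j(Y_j-\eps P)_+ .
\]
It remains to bound $\E Z$. The sum $\sum_rv_re_r$ has mean zero, and its variance is at most
\[
\frac{M'}K\sum_{T\text{ light}}e(T)^2\leq\frac{e(A)^2}{\eps K}\leq\eps^2e(A)^2 .
\]
So the first term of $Z$ has expectation at most $\eps\,e(A)$.

Fix a site $j$, and let $\nu_j$ be the number of reads of $A'$ with an error at $j$. For $u\leq j$ let $\varphi_a(u)$ be the number of reads $r\in T_a$ with $j\in E_r$ and $u\in r$. This is a nondecreasing function of $u$ with values in $\{0,\dots,\kappa\}$, where $\kappa=\lfloor2P/M\rfloor$. The sum in the definition of $Y_j$ equals $\frac{M'}K\sum_a(\varphi_a(u)-\E\varphi_a(u))$. By symmetrization, with independent uniform signs $\xi_a$,
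\[
\E\max_{u\leq j}\Big|\sum_a\big(\varphi_a(u)-\E\varphi_a(u)\big)\Big|^2\leq4\,\E\max_{u\leq j}\Big|\sum_a\xi_a\varphi_a(u)\Big|^2 .
\]
Condition on the drawn parts. For $1\leq t\leq\kappa$, the set $\{a:\varphi_a(u)\geq t\}$ grows with $u$. The sums of $\xi_a$ over these sets are thus values of a simple random walk with $q_t=|\{a:\varphi_a(j)\geq t\}|$ steps. By Doob's inequality, their largest absolute value has $L^2$ norm at most $2\sqrt{q_t}$. Summing over $t$, the $L^2$ norm of $\max_{u\leq j}|\sum_a\xi_a\varphi_a(u)|$ is at most
\[
2\sum_t\sqrt{q_t}\leq2\Big(\kappa\sum_a\varphi_a(j)\Big)^{1/2}.
\]
We have $\E\sum_a\varphi_a(j)=K\nu_j/M'$, and the sites $u\geq j$ are handled in the same way. Hence
\[
\E Y_j^2\leq2\cdot\Big(\frac{M'}K\Big)^2\cdot16\kappa\cdot\frac{K\nu_j}{M'}\leq\frac{64P\nu_j}K .
\]
Since $(y-\eps P)_+\leq y^2/(4\eps P)$, we get $\E(Y_j-\eps P)_+\leq16\eps^2\nu_j$. Summing over $j$ gives $\E Z\leq(\eps+32\eps^2)\,e(A)\leq9\eps\,e(A)$.
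\end{proof}

For the noisy reads we can afford an error proportional to their total length, and independent sampling suffices. We use the contraction principle in the following form~\cite[Theorem~4.12]{lt}: for a bounded set $V\subseteq\mathbb{R}^n$ and independent uniform signs $\xi_i$,
\begin{equation}\label{eq:contraction}
\E\sup_{y\in V}\Big|\sum_i\xi_i|y_i|\Big|\leq2\,\E\sup_{y\in V}\Big|\sum_i\xi_iy_i\Big| .
\end{equation}

\begin{lemma}\label{lem:noisy}
Let $B$ be a set of noisy reads with $\maxcov(B)\leq\Delta$. In polynomial time one can draw weights $w$ on $B$ whose retained reads have maximum coverage $O(\eps^{-4}\log(2\Delta))$, such that
\[
\E\max_h|\mec_w(h)-\mec_B(h)|\leq3\eps\,e(B).
\]
\end{lemma}

\begin{proof}
Let $K=\lceil\eps^{-4}\rceil$ and $\Lambda=\sum_{r\in B}|r|$, so that $\eps\Lambda\leq e(B)$. Let $B_i$ consist of the reads with $2^i\leq\min_{j\in r}\cov_B(j)<2^{i+1}$. By Lemma~\ref{lem:crucial}, $\maxcov(B_i)<2^{i+2}$. Sample each read of $B_i$ independently with probability $p_i=\min(1,K/2^i)$. Let $\tilde w_r=1/p_i$ if it is sampled, and $\tilde w_r=0$ otherwise. For $j\in r$ the variance of $\tilde w_r$ is at most $\cov_B(j)/K$. Hence $\sigma_j^2=\sum_{r\ni j}\operatorname{Var}(\tilde w_r)$ satisfies $\sum_j\sigma_j\leq\Lambda/\sqrt K$.

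Write $\langle r,h\rangle=\sum_{j\in r}r_jh_j$, so that $c_r(h)=\frac12(|r|-|\langle r,h\rangle|)$. Summing site by site gives $\E|\sum_r(\tilde w_r-1)|r||\leq\sum_j\sigma_j$. Let $\tilde w'$ be an independent copy of $\tilde w$, and put $a_r=|\tilde w_r-\tilde w'_r|$. By symmetrization and~\eqref{eq:contraction},
\begin{align*}
\E\max_h\Big|\sum_r(\tilde w_r-1)\,|\langle r,h\rangle|\Big|
&\leq\E\max_h\Big|\sum_r\xi_ra_r|\langle r,h\rangle|\Big|
\leq2\,\E\max_h\Big|\sum_r\xi_ra_r\langle r,h\rangle\Big|\\
&=2\sum_j\E\Big|\sum_{r\ni j}\xi_ra_rr_j\Big|\leq2\sqrt2\sum_j\sigma_j .
\end{align*}
Therefore $\E\max_h|\mec_{\tilde w}(h)-\mec_B(h)|\leq2\Lambda/\sqrt K$.

To obtain $w$, discard every sampled read $r\in B_i$ whose first site is covered by at least $8K$ other sampled reads of $B_i$. Among the surviving reads of $B_i$ over a site, the one that starts last has its first site covered by all the others. So there are at most $8K$ of them, which proves the bound on the coverage. The number of other sampled reads of $B_i$ over $s_r$ is independent of $\tilde w_r$, and has mean and variance at most $4K$. By Chebyshev's inequality, a sampled read is discarded with probability at most $1/(4K)$. Since $c_r(h)\leq|r|/2$, discarding adds at most $\Lambda/(8K)$ to the expected error. The total is at most $3\eps^2\Lambda\leq3\eps\,e(B)$.
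\end{proof}

\section{The pruning algorithm\label{sec:algorithm}}

The algorithm runs with accuracy $\eta=\eps/C$, where $C\geq4$ is a large constant. It first computes the phasing $g$ of Lemma~\ref{lem:constant} and puts the reads in normal form for $g$. It then splits $S$ into the set $A$ of accurate reads and the set $B$ of noisy reads, with threshold $\eta$. Next it computes the levels $A_i$ of $A$, and prunes each of them by Lemma~\ref{lem:accurate} with $P=6\cdot2^i$. Finally it prunes $B$ by Lemma~\ref{lem:noisy}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Every step takes polynomial time. There are at most $\log(2\Delta)$ levels, so the bound on the coverage follows from Lemmas~\ref{lem:accurate} and~\ref{lem:noisy}. Adding up their error bounds, we obtain a random variable $Z\geq0$ with $\E Z\leq9\eta\,e(S)$ such that, for every $h$,
\[
|\mec_w(h)-\mec_S(h)|\leq O(\eta)\sum_i2^iX_{A_i}(h)+Z .
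\]
By~\eqref{eq:budget} and~\eqref{eq:triangle}, the sum is at most $780\,(\mec_S(h)+e(S))$. By Markov's inequality, $Z\leq27\eta\,e(S)$ with probability at least $2/3$. Finally, $e(S)=\mec_S(g)=O(\OPT)$, and $\OPT\leq\mec_S(h)$. On this event the error is thus $O(\eta)\,\mec_S(h)$ for every $h$, which is at most $\eps\,\mec_S(h)$ when $C$ is large enough.
\end{proof}

Because all phasings are preserved, the pruned reads can be handed to any solver. The guarantee also survives if the solver restricts the admissible phasings, or adds a nonnegative penalty to the score. For the exact algorithm of~\cite{whatshap} it reads as follows.

\begin{corollary}
For gapless reads in the all-heterozygous model, pruning by Theorem~\ref{thm:main} and solving the pruned instance exactly gives, with probability at least $2/3$, a phasing of score at most $\frac{1+\eps}{1-\eps}\,\OPT$. The running time is $(2\Delta)^{O(\eps^{-7}\log(2/\eps))}$ times a polynomial in the input size.
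\end{corollary}

\section{Lower bounds\label{sec:lower}}

We first show that logarithmic coverage is needed even for a much weaker guarantee than that of Problem~\ref{prob:main}.

\begin{theorem}\label{thm:lower}
For all integers $\alpha,J\geq1$ there is a set $S$ of gapless reads with $\maxcov(S)\leq(2\alpha+1)^J$ and the following property. For any weights whose retained reads have maximum coverage at most $J/2$, some phasing $h$ minimizes $\mec_w$ and has $\mec_S(h)>\alpha\,\OPT$.
\end{theorem}

\begin{proof}
Let $b=2\alpha+1$. The genome consists of consecutive intervals $I_0,I_1,\dots,I_J$. For $i\geq1$ we take $|I_i|=b^i$, and $|I_0|=3\ell$, where $\ell=\sum_{i=1}^Jb^i$. For each $1\leq i\leq J$ there are $b^{J-i}$ reads of \emph{type} $i$. They cover $I_0\cup\dots\cup I_i$, with alleles $+1$ on $I_0$ and $I_i$, and $-1$ in between. The maximum coverage is at most $b^J$. The all-ones phasing shows that $\OPT<Jb^J/(b-1)=Jb^J/(2\alpha)$.

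All reads cover $I_0$, so at least $J/2$ types have no retained read. We claim that some phasing minimizing $\mec_w$ is $+1$ on $I_0$, and $-1$ on $I_i$ for every such type $i$. This is clear if no read is retained. Otherwise take a minimizer $h$, and negate it if necessary so that the number $x$ of its $-1$'s in $I_0$ is at most $|I_0|/2$. Every read costs at least $x$ under $h$, and at most $\ell$ under the all-ones phasing, so $x\leq\ell$. Every read is therefore at distance at most $2\ell$ from $h$, and at least $2\ell$ from $-h$. The retained reads are all $+1$ on $I_0$, and those covering $I_i$ for a missing type $i$ are all $-1$ there. Changing $h$ accordingly does not increase their distances from $h$, which proves the claim.

For this phasing, every read of $S$ is closer to $h$ than to $-h$. The reads of a missing type $i$ pay $b^{J-i}b^i=b^J$ on $I_i$. Hence $\mec_S(h)\geq Jb^J/2>\alpha\,\OPT$.
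\end{proof}

A solution to Problem~\ref{prob:main} with $\eps\leq1/2$ makes every minimizer of $\mec_w$ a $3$-approximation. Taking $\alpha=3$ in Theorem~\ref{thm:lower} gives the matching bound.

\begin{corollary}
For every fixed $0<\eps\leq1/2$, the worst-case coverage needed in Problem~\ref{prob:main}, over gapless inputs of maximum coverage at most $\Delta$, is $\Theta(\log\Delta)$.
\end{corollary}

The right dependence on $\eps$ remains open. The two assumptions on the input, on the other hand, are both necessary for a guarantee of this kind.

\begin{theorem}
In each of the following models, for every $n$, there is a set of $n$ reads over a common site such that removing any read gives score zero to a solution whose score on the full set is positive:
\begin{enumerate}
\item[(a)] the reads are gapless, but the two haplotypes are arbitrary, so that sites may be homozygous;
\item[(b)] all sites are heterozygous, but a read may have one gap.
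\end{enumerate}
\end{theorem}

\begin{proof}
In both cases all alleles are $+1$, and the reads are numbered $i=1,\dots,n$. For (a), let read $i$ cover the sites $i,\dots,i+n$. Take one haplotype whose only $-1$ is at site $i$, and another whose only $-1$ is at site $i+n$. Read $i$ needs one correction. No other read covers both sites, so every other read agrees with one of the haplotypes. For (b), let read $i$ cover only the sites $0$ and $i$. The phasing whose only $-1$ is at site $i$ needs one correction in read $i$, and none in the others.
\end{proof}

\end{document}
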